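\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Inference with the partially penalised Lasso\\ beyond square-root sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

\citet{LS2017} proposed an appealingly simple route to inference for a few coefficients in a high-dimensional linear model: run the Lasso, but exempt those coefficients from the penalty. From an oracle inequality under a compatibility condition, they deduced that the estimator is asymptotically normal, without de-biasing, when the sample correlations between the variables of interest and the others are $o(s^{-1}\log^{-1/2}p)$. Here $s$ is the sparsity and $p$ the dimension. With $n$ observations, even a treatment assigned by coin tossing has sample correlations of order $n^{-1/2}$, so their result needs $s=o(n^{1/2})$. A similar restriction appears in the standard theory of the de-biased Lasso \citep{ZZ2014,vdG2014} and of Lasso adjustment in experiments \citep{Bloniarz2016}.

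We keep the estimator and weaken the hypotheses. Theorem~\ref{Thm:TV} bounds its total variation distance from normality above and below, for every design, signal and tuning parameter, with constants that do not depend on the number $g$ of coefficients of interest. It follows that the correlation condition is needed only in expectation. For randomised variables, $gs\log p=o(n)$ then suffices, and this range is sharp. In Section~\ref{Sec:Dense} we remove both sparsity and compatibility. After a degrees of freedom correction to its standard error, the estimator remains asymptotically normal for an arbitrary nuisance design, when the variables of interest are drawn independently from any centred distribution with finite variance.

\section{How much orthogonality is really needed?}

Let $G\subseteq\{1,\ldots,p\}$ have $g$ elements, and consider the model
\[
Y=\X_G\beta_G^0+\mu+\epsilon,\qquad \mu:=\X_{-G}\beta^0_{-G},\qquad \epsilon\sim N_n(0,\sigma^2I),
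\]
where $\X_G$ has full column rank and the columns of $\X_{-G}$ have length $n^{1/2}$. For $\lambda>0$, let $(\hat\beta_G,\hat\beta_{-G})$ minimise
\begin{equation}
\label{Eq:PPL}
\frac1{2n}\|Y-\X_G\beta_G-\X_{-G}\beta_{-G}\|_2^2+\lambda\|\beta_{-G}\|_1 .
\end{equation}
The factor $1/2$ matches the optimality conditions used by \citet{LS2017}. Write $P_G$ for the orthogonal projection onto the span of $\X_G$. As they observe, $\hat\beta_{-G}$ is a Lasso solution for the response $(I-P_G)Y$ and design $(I-P_G)\X_{-G}$, while $\X_G\hat\beta_G=P_G(Y-\X_{-G}\hat\beta_{-G})$. In case of ties, we choose $\hat\beta_{-G}$ as a measurable function of $(I-P_G)Y$ and the design. Our object of study is
\[
T:=\sigma^{-1}(\X_G^\top\X_G)^{1/2}(\hat\beta_G-\beta_G^0),
\]
and we write $d_G$ for the total variation distance between its distribution, given the design, and $N_g(0,I)$.

We compare \eqref{Eq:PPL} with the Lasso that one would run if $\beta_G^0$ were known, in the spirit of the leave-one-out arguments of \citet{JM2018} and \citet{CMW2023}. For $y\in\R^n$, let $m(y)$ be the vector of fitted values from the Lasso regression of $y$ on $\X_{-G}$ with parameter $\lambda$. The residual $r(y):=y-m(y)$ is the Euclidean projection of $y$ onto
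\[
K:=\{z\in\R^n:\|\X_{-G}^\top z\|_\infty\le n\lambda\},
\]
and for almost every $y$ the Jacobian $\nabla m(y)$ is the orthogonal projection onto the span of the selected columns, whichever solution is used \citep{TT2012}. Define the bias vector and the mean hat matrix by
\[
\bar b:=\E\,m(\mu+\epsilon)-\mu,\qquad \bar H:=\E\,\nabla m(\mu+\epsilon).
\]
Neither involves $\X_G$. The variables of interest enter only through
\[
B:=\sigma^{-1}\|P_G\bar b\|_2\qquad\text{and}\qquad \delta:=\tr(P_G\bar H).
\]
Thus $\delta$ is the expected sum of squared canonical correlations between $\X_G$ and the selected columns. Finally, let $U:=\X_G(\X_G^\top\X_G)^{-1/2}$, and let $\psi(a):=2\Phi(a/2)-1$, the total variation distance between $N(0,1)$ and $N(a,1)$ for $a\geq0$. Proofs not given in the text are in the Appendix, and $C$ denotes a universal constant that may change between appearances.

\begin{thm}
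\label{Thm:TV}
The following hold for every design, $G$, $\beta^0$ and $\lambda>0$.
\begin{itemize}
\item[(a)] If $B\le1$, then the distribution of $T$ is within $12\delta^{1/2}$ of $N_g(-U^\top\bar b/\sigma,I)$ in total variation. In particular,
\[
|d_G-\psi(B)|\le12\delta^{1/2}.
\]
\item[(b)] If $B>1$, then $d_G\ge\psi(1)-12\delta^{1/2}$.
\end{itemize}
Hence, whenever $\delta\to0$, we have $d_G\to0$ if and only if $B\to0$.
\end{thm}

To use the theorem, note that
\begin{equation}
\label{Eq:Q}
B^2+\delta=\tr(P_GQ),\qquad\text{where } Q:=\sigma^{-2}\bar b\bar b^\top+\bar H
\end{equation}
is a non-negative definite matrix determined by the nuisance part of the model. Let $S:=\{j\notin G:\beta_j^0\ne0\}$ and $N:=G^c\setminus S$, let $s\ge\max(|S|,1)$, and let $\phi_0\in[0,1]$ satisfy the following condition.
\begin{description}
\item[(A1$'$)] Whenever $\|h_N\|_1\le3\|h_S\|_1$, we have $n\phi_0^2\|h_S\|_1^2\le s\|\X_{-G}h\|_2^2$.
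\end{description}
This is weaker than condition (A1) of \citet{LS2017}, which has $(I-P_G)\X_{-G}$ in place of $\X_{-G}$. We also allow $\phi_0=0$, when it is vacuous. For $\lambda=A\sigma\sqrt{(\log p)/n}$, put
\[
k:=\min\biggl\{\frac{A^2s\log p}{\phi_0^2},\ 1+\frac{n\lambda\|\beta^0_{-G}\|_1}{\sigma^2}\biggr\}.
\]
Lemma~\ref{Lem:Oracle} in the Appendix shows that $\tr Q\le Ck$, so only a few directions are harmful. We now keep $\X_{-G}$ and $\beta^0$ fixed, but allow $\X_G$ to be random.
\begin{description}
\item[(A2)] $\X_G$ is independent of $\epsilon$, and its columns $X_j$ satisfy
\[
\E\|X_j\|_2^2\le n,\qquad \Cov(X_j)\preceq vI_n,\qquad n^{-1}\|\X_{-G}^\top\E X_j\|_\infty\le\theta .
\]
For some constant $\kappa>0$, we have $\X_G^\top\X_G\succeq n\kappa I_g$ with probability tending to one.
\end{description}

\begin{cor}
\label{Cor:Main}
Let $n,p\to\infty$ and $\lambda=A\sigma\sqrt{(\log p)/n}$ with constant $A>2\sqrt2$. All quantities other than $A$ and $\kappa$, including $G$, may depend on $n$. Assume \textbf{(A1$'$)} and \textbf{(A2)}, and that
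\[
gk\biggl(\frac{\theta}{\log^{1/2}p}+\frac vn\biggr)\to0 .
\]
Then $d_G\to0$ in probability. Moreover, with probability tending to one,
\begin{equation}
\label{Eq:Oracle}
\frac1n\|\X_{-G}(\hat\beta_{-G}-\beta^0_{-G})\|_2^2+\lambda\|\hat\beta_{-G}-\beta^0_{-G}\|_1\le\frac{C\sigma^2k}{n}.
\end{equation}
\end{cor}

\begin{proof}
With probability tending to one, $P_G\preceq\X_G\X_G^\top/(n\kappa)$, and then \eqref{Eq:Q} gives $B^2+\delta\le(n\kappa)^{-1}\sum_{j\in G}X_j^\top QX_j$. Let $\omega:=\theta k\log^{-1/2}p$. By Lemma~\ref{Lem:Oracle}(b),
\[
\frac1n\sum_{j\in G}\E(X_j^\top QX_j)\le\frac1n\sum_{j\in G}\bigl\{(\E X_j)^\top Q(\E X_j)+v\tr Q\bigr\}\le Cg\Bigl(\omega+\omega^2+\frac{vk}n\Bigr)\to0.
\]
The first claim now follows from Theorem~\ref{Thm:TV}.

The proof of that theorem shows that $\hat\beta_{-G}$ is a Lasso solution for the design $\X_{-G}$ and response $\mu+(I-P_G)\epsilon+\sigma Ux^*$, where $\|x^*\|_2\le2$ with conditional probability at least $1-144\delta$ if $B\le1$. By a union bound, $(I-P_G)\epsilon\in K/2$ with probability at least $1-2p^{1-A^2/8}$. So Lemma~\ref{Lem:Oracle}(a) applies with $\Delta\le2$, giving \eqref{Eq:Oracle}.
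\end{proof}

For deterministic $\X_G$ we may take $v=0$ and $\theta\le g\|\boldsymbol\Theta\|_\infty$, where $\boldsymbol\Theta:=(\X_G^\top\X_G)^{-1}\X_G^\top\X_{-G}$ and the norm is the largest absolute entry. With $g$ and $\phi_0>0$ fixed, we recover the condition $\|\boldsymbol\Theta\|_\infty s\log^{1/2}p\to0$ of \citet[Corollary~2]{LS2017}. The bound \eqref{Eq:Oracle} has the rate of their Theorem~1, with $I-P_G$ removed from both the prediction error and the compatibility condition.

The main gain comes when $\theta=0$ and $v$ is bounded. This includes completely randomised, matched pair and bounded cluster designs with centred treatments, and stationary series with mean zero and bounded spectral density. The requirement becomes
\[
gs\log p=o(n),
\]
and no condition at all is needed on $\X_{-G}$ if instead $g=o(n)$ and $g\|\beta^0_{-G}\|_1\sqrt{(\log p)/n}=o(\sigma)$.

The displayed range cannot be enlarged. Take $\X_{-G}=n^{1/2}I_n$, let $s$ of its coefficients be very large and the rest zero, and let $\X_G$ have independent $N(0,1)$ entries. Then $m$ is soft thresholding, so $\|\bar b\|_2^2\sim A^2\sigma^2s\log p$ and $\tr\bar H\le s+1$. Also $\E\delta=(g/n)\tr\bar H$, and $\sigma^2B^2/\|\bar b\|_2^2$ has the $\mathrm{Beta}(g/2,(n-g)/2)$ distribution. If $gs(\log p)/n$ has a finite positive limit, then $\delta\to0$ in probability but $B$ does not tend to zero. By Theorem~\ref{Thm:TV}, neither does $d_G$.

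Nearly linear sparsity has been reached before for Gaussian designs, and, for independent observations, by splitting the sample \citep{Wager2016,JM2018,BZ2022}. Corollary~\ref{Cor:Main} uses neither device and allows the rows of $\X_G$ to be dependent. \citet{LR2019} dispense with compatibility by exponential weighting, under square-root sparsity conditions. There is no conflict with the lower bounds of \citet{CG2017}, where the population correlations are unknown. We stress that $\beta^0$ is fixed before $\X_G$ is drawn: we do not claim that one draw serves all sparse signals at once.

Similar reasoning gives information about a completely deterministic design, with no condition on $\boldsymbol\Theta$. \citet{JM2013} proved a related statement about most coordinates of the de-biased Lasso under Gaussian designs.

\begin{prop}
\label{Prop:Most}
Let all columns of $\X$ have length $n^{1/2}$, and let $\Lambda$ be the largest eigenvalue of $\X^\top\X/n$. Take $\lambda=A\sigma\sqrt{(\log p)/n}$ with $p^{A^2/8-1}\ge4$, and let $k_0$ be the value of $k$ for $G=\emptyset$. Then
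\[
\sum_{j:\beta_j^0=0}d_{\{j\}}^2\le C\Lambda k_0 .
\]
\end{prop}

For instance, suppose that $\Lambda=O(p/n)$, that $\phi_0$ is bounded away from zero and that $s\log p=o(n)$. Leaving one coefficient at a time unpenalised then gives asymptotically valid intervals for all but a vanishing fraction of the coefficients.

\section{Settings without sparsity}
\label{Sec:Dense}

When $\|\bar b\|_2^2/\sigma^2$ or $\tr\bar H$ is of order $n$, the least squares variance is in general no longer correct. It turns out that only the standard error needs to change. In this section $g$ is fixed, $\mu$ is any deterministic vector in $\R^n$, and $\X_{-G}$, $\mu$, $\sigma$ and $\lambda$ may depend on $n$ arbitrarily, subject to (A4) below.

In order to compare with de-biasing, we allow an extra term $\lambda_G\|\beta_G\|_1$ in \eqref{Eq:PPL}, with $\lambda_G\ge0$. Let $\hat S:=\{j\notin G:\hat\beta_j\ne0\}$, and put
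\[
\hat r:=Y-\X\hat\beta,\quad \hat\nu:=n-\rank(\X_{G\cup\hat S}),\quad \hat V:=\frac1n\X_G^\top\X_G,\quad \hat b_G:=\hat\beta_G+\frac1{\hat\nu}\hat V^{-1}\X_G^\top\hat r .
\]
When $\lambda_G=0$ we have $\X_G^\top\hat r=0$, so $\hat b_G=\hat\beta_G$ is the estimator of the previous section.
\begin{description}
\item[(A3)] The rows of $\X_G$ are independent of $\epsilon$ and of each other. They have a common distribution, not depending on $n$, with mean zero and positive definite covariance matrix $V$.
\item[(A4)] $\limsup_{n\to\infty}n^{-1}\tr\bar H<1$ and $\|\bar b\|_2=o(n\sigma)$.
\end{description}
The first part of (A4) says that the Lasso leaves a positive fraction of the degrees of freedom unused. The second allows the mean squared bias $\|\bar b\|_2^2/n$ to be almost $n$ times the noise variance.

\begin{thm}
\label{Thm:Dense}
Assume \textbf{(A3)} and \textbf{(A4)}, and let $0\le\lambda_G=O(\sigma n^{-1/2})$. With $r_0:=r(\mu+\epsilon)$, which is independent of $\X_G$,
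\begin{equation}
\label{Eq:Expansion}
\frac{\hat\nu}{\|\hat r\|_2}\hat V^{1/2}(\hat b_G-\beta_G^0)=V^{-1/2}\X_G^\top\frac{r_0}{\|r_0\|_2}+o_P(1).
\end{equation}
If also $\|\hat r\|_\infty/\|\hat r\|_2\to0$ in probability, then the left-hand side converges in distribution to $N_g(0,I)$.
\end{thm}

The last condition is a Lindeberg condition on the observed residuals. The statistic requires no knowledge of $\sigma$ or of the distribution in (A3). Since the right-hand side of \eqref{Eq:Expansion} does not involve $\lambda_G$, penalising the coefficients of interest and then de-biasing is asymptotically equivalent to leaving them unpenalised.

Condition (A4) holds for \emph{every} nuisance design if $p\to\infty$, $\lambda=A\sigma\sqrt{(\log p)/n}$ with constant $A$, and $\|\mu\|_2^2\le(2A-1)n\sigma^2$. To see this, let $\tilde\beta$ be a Lasso solution for $y=\mu+\epsilon$. Then $n\lambda\|\tilde\beta\|_1=r(y)^\top m(y)\le\|y\|_2^2/4$, so by Stein's identity and Cauchy--Schwarz,
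\[
\tr\bar H=\frac{\E\{\epsilon^\top m(y)\}}{\sigma^2}\le\frac{\E(\|\X_{-G}^\top\epsilon\|_\infty\|y\|_2^2)}{4n\lambda\sigma^2}\le\{1+o(1)\}\frac n{\sqrt2}.
\]
Also $\|\bar b\|_2=\|\E r(y)\|_2\le\E\|y\|_2=O(n^{1/2}\sigma)$. Any bounded signal-to-noise ratio is therefore covered by a suitable $A$, however dense the signal.

The degrees of freedom correction is known from the theory of Gaussian designs \citep{JM2014,BZ2022,BZ2023,CMW2023}. That theory allows a known correlation between $\X_G$ and $\X_{-G}$, which (A3) does not. For non-Gaussian designs with independent entries and $p\asymp n$, \citet{HS2023} obtained guarantees on average over coordinates. If the distribution of $\X_G$ is known exactly, one can also use randomisation tests \citep{Candes2018}. We are not aware of an earlier limit theorem for prescribed Lasso coordinates that allows a dense signal, a non-Gaussian $\X_G$ and an arbitrary $\X_{-G}$. The main new tool is Lemma~\ref{Lem:Stein}, in which smoothing by the noise replaces Gaussian integration by parts in the design.

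This smoothing is needed: for binary treatments, $o(n\sigma)$ in (A4) cannot be replaced by any positive multiple of $n\sigma$. Let $g=\sigma=1$ and $\lambda_G=0$, and let $\X_G$ consist of independent random signs $D_i$. Take $\X_{-G}=n^{1/2}I_n$, any constant $\lambda>0$, and $\mu_i=n^{1/2}\lambda+1$ for all $i$. Then $n^{-1}\tr\bar H\to\Phi(1)$ and $\|\bar b\|_2/n\to\lambda$. For $t$ in a bounded set, with probability tending to one, the $i$th entry of $r(\mu+\epsilon+t\X_G)$ is $n^{1/2}\lambda+\min(1+\epsilon_i+tD_i,0)$ for all $i$. Writing $Z_n:=n^{-1/2}\sum_iD_i$, the law of large numbers gives, locally uniformly in $t$,
\[
\frac1n\X_G^\top r(\mu+\epsilon+t\X_G)=\lambda Z_n+\int_0^tq(u)\,du+o_P(1),\qquad q(u):=\frac{\Phi(u-1)+\Phi(-u-1)}2 .
\]
The left-hand side is non-decreasing in $t$ and vanishes at $\hat t:=\beta_G^0-\hat\beta_G$. Hence $\hat t$ converges in distribution to the solution $t$ of $\int_0^tq=-\lambda Z$, where $Z\sim N(0,1)$. Moreover $\hat\nu/n=q(\hat t)+o_P(1)$ by the Glivenko--Cantelli theorem, $\|\hat r\|_2/n\to\lambda$, and the Lindeberg condition holds. The modulus of the statistic in \eqref{Eq:Expansion} thus converges in distribution to $|t|q(t)/\lambda$. This exceeds $|Z|$ almost surely, because $q(u)$ is strictly increasing in $|u|$, so the intervals undercover.

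\section*{Appendix}

By rescaling, we take $\sigma=1$ throughout. We use the Gaussian Poincar\'e inequality, $\mathrm{Var}\,F(\epsilon)\le\E\|\nabla F(\epsilon)\|_2^2$, and Stein's identity, which gives $\bar H=\E\{m(\mu+\epsilon)\epsilon^\top\}$. Since $r$ is a projection onto a convex set, $m$ is the gradient of the convex function $\dist^2(\cdot,K)/2$, and
\begin{equation}
\label{Eq:Firm}
\|m(y)-m(y')\|_2^2\le\{m(y)-m(y')\}^\top(y-y').
\end{equation}
The same inequality holds for $r$. In particular, both maps are monotone and $1$-Lipschitz.

\begin{proof}[Proof of Theorem~\ref{Thm:TV}]
Write $\epsilon=U\xi+\epsilon^\perp$, where $\xi:=U^\top\epsilon\sim N_g(0,I)$ is independent of $\epsilon^\perp:=(I-P_G)\epsilon$. Put
\[
x^*:=U^\top(\X_{-G}\hat\beta_{-G}-\mu),\qquad f(x):=U^\top\{m(\mu+\epsilon^\perp+Ux)-\mu\}\quad(x\in\R^g).
\]
Both $x^*$ and $f$ depend on $\epsilon$ only through $\epsilon^\perp$, and $T=\xi-x^*$. Now $\hat\beta_{-G}$ is a Lasso solution for the design $\X_{-G}$ and response $Y-\X_G\hat\beta_G=\mu+\epsilon^\perp+Ux^*$, so
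\[
f(x^*)=x^*.
\]
The map $f$ is the gradient of a convex function $F$, and it inherits \eqref{Eq:Firm}. Let $b:=U^\top\bar b=\E f(\xi)$, so that $\|b\|_2=B$. The main step is to show that
\begin{equation}
\label{Eq:Eta}
\eta:=\sup_{\|x\|_2\le2}\|f(x)-b\|_2\qquad\text{satisfies}\qquad \E\eta^2\le144\,\delta .
\end{equation}

By the Poincar\'e inequality in each coordinate, $\E\|f(\xi)-b\|_2^2\le\E\tr\{U^\top(\nabla m)^2U\}=\delta$. Let $\delta':=\E[\xi^\top\{f(\xi)-f(0)\}\mid\epsilon^\perp]$. Stein's identity gives $\E\delta'=\delta$, so $\E\|f(\xi)-f(0)\|_2^2\le\delta$ by \eqref{Eq:Firm}. Therefore
\begin{equation}
\label{Eq:f0}
\E\|f(0)-b\|_2^2\le4\delta .
\end{equation}
Now fix $\epsilon^\perp$, and let $J(x):=F(x)-F(0)-f(0)^\top x$. This function is convex, with $0\le J(x)\le x^\top\{f(x)-f(0)\}$, and so it is non-decreasing along rays from the origin. For any unit vector $e$, we have $\E(\xi\mid e^\top\xi>2)=ce$ with $c>2$. By Jensen's inequality, for $0\le a\le2$,
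\[
J(ae)\le J(ce)\le\E\{J(\xi)\mid e^\top\xi>2,\epsilon^\perp\}\le\frac{\delta'}{\Phi(-2)}\le44\delta'.
\]
Since $\nabla J$ is $1$-Lipschitz, $0\le J(x-\nabla J(x))\le J(x)-\|\nabla J(x)\|_2^2/2$. Hence $\|f(x)-f(0)\|_2^2\le88\delta'$ whenever $\|x\|_2\le2$. Together with \eqref{Eq:f0} and $2+\sqrt{88}<12$, this proves \eqref{Eq:Eta}.

We next locate the fixed point. If $\|x^*\|_2\le2$, then $\|x^*-b\|_2\le\eta$. If $\|x^*\|_2>2$, let $e:=x^*/\|x^*\|_2$. Then $e^\top f(2e)\ge e^\top f(x^*)-\|x^*-2e\|_2=2$, so
\begin{equation}
\label{Eq:Outside}
e^\top b\ge2-\eta .
\end{equation}

(a) If $B\le1$ and $\eta<1$, then \eqref{Eq:Outside} is impossible, so $\|x^*\|_2\le2$ and $\|x^*-b\|_2\le\eta$. Given $\epsilon^\perp$, the distribution of $T$ is $N_g(-x^*,I)$. This is within $\eta$ of $N_g(-b,I)$ in total variation, a bound that is trivially true when $\eta\ge1$. Now take expectations and use \eqref{Eq:Eta}.

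(b) Suppose that $B>1$ and $\eta<1$. We claim that $b^\top x^*/B\ge1-\eta$. This is clear if $\|x^*\|_2\le2$. Otherwise, \eqref{Eq:Firm} for $f$ at $x^*$ and $0$ gives $\|f(0)\|_2^2\le f(0)^\top x^*$, so $\|x^*\|_2\ge\|f(0)\|_2\ge B-\eta$. By \eqref{Eq:Outside},
\[
b^\top x^*/B\ge(B-\eta)(2-\eta)/B\ge1-\eta,
\]
as claimed. Whatever the value of $\eta$, it follows that
\[
\mathbb P(b^\top T/B\le-1/2\mid\epsilon^\perp)\ge\Phi(1/2)-\eta .
\]
The same half-space has probability $\Phi(-1/2)$ under $N_g(0,I)$, so $d_G\ge\psi(1)-\E\eta$.
\end{proof}

The next lemma combines the standard argument of \citet{BRT2009} with Gaussian concentration, as in \citet{BT2017}. The use of Stein's identity to bound the size of the selected model follows \citet{BZ2021}.

\begin{lem}
\label{Lem:Oracle}
Assume \textbf{(A1$'$)}, and let $\lambda=A\sqrt{(\log p)/n}$ with $p^{A^2/8-1}\ge4$.
\begin{itemize}
\item[(a)] Let $e\in\R^n$ and $\Delta:=\dist(e,K/2)$. Every Lasso solution $\tilde\beta$ for the design $\X_{-G}$ and response $\mu+e$ satisfies
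\[
\|\X_{-G}(\tilde\beta-\beta^0_{-G})\|_2^2+n\lambda\|\tilde\beta-\beta^0_{-G}\|_1\le Ck(1+\Delta^2).
\]
\item[(b)] We have $\E\|m(\mu+\epsilon)-\mu\|_2^2\le Ck$ and $\tr Q\le Ck$. If $\|a\|_2\le1$ and $\|\X_{-G}^\top a\|_\infty\le n^{1/2}\theta$, then $a^\top Qa\le C(\omega+\omega^2)$, where $\omega:=\theta k\log^{-1/2}p$.
\end{itemize}
\end{lem}

\begin{proof}
Put $Z:=n^{-1/2}\X_{-G}$, $\gamma:=n^{1/2}\beta^0_{-G}$, $h:=n^{1/2}\tilde\beta-\gamma$ and $\ell:=A\log^{1/2}p\ge3$.

(a) The optimality conditions and the definition of $\Delta$ give
\begin{equation}
\label{Eq:Basic}
\|Zh\|_2^2\le e^\top Zh+\ell(\|\gamma\|_1-\|\gamma+h\|_1),\qquad e^\top Zh\le\frac\ell2\|h\|_1+\Delta\|Zh\|_2 .
\end{equation}
Using $\|\gamma+h\|_1\ge\|h\|_1-\|\gamma\|_1$, we obtain $\|Zh\|_2^2+\ell\|h\|_1\le4\ell\|\gamma\|_1+\Delta^2$. This deals with the second term in the definition of $k$.

For the first, suppose that $\phi_0>0$, and let $L:=s^{1/2}/\phi_0\ge1$ and $w:=\|h_N\|_1-3\|h_S\|_1$. From \eqref{Eq:Basic},
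\[
\|Zh\|_2^2+\ell w/2\le\Delta\|Zh\|_2 .
\]
If $w\le0$, then $\|h_S\|_1\le L\|Zh\|_2$, so $\|Zh\|_2\le3\ell L/2+\Delta$ and $\|h\|_1\le4L\|Zh\|_2$. If $w>0$, then $\|Zh\|_2\le\Delta$ and $w\le\Delta^2/(2\ell)$. In that case, shrinking $h_N$ by $w$ in $\ell_1$ norm brings $h$ into the cone of (A1$'$) and moves $Zh$ by at most $w$. Thus $\|h_S\|_1\le L(\Delta+w)$, and $\|h\|_1=4\|h_S\|_1+w\le4L\Delta+L\Delta^2$. In both cases $\|Zh\|_2^2+\ell\|h\|_1\le C\ell^2L^2(1+\Delta^2)$.

(b) Take $e=\epsilon$. Then $\Delta$ is a $1$-Lipschitz function of $\epsilon$, and $\mathbb P(\Delta>0)\le2p^{1-A^2/8}\le1/2$. By Gaussian concentration about the median, $\E\Delta^4\le C$. Part (a) gives $\|\bar b\|_2^2\le\E\|Zh\|_2^2\le Ck$, and together with \eqref{Eq:Basic} it gives $\tr\bar H=\E(\epsilon^\top Zh)\le Ck$. Finally, $|a^\top Zh|\le\theta\|h\|_1\le C\omega(1+\Delta^2)$. Hence $|a^\top\bar b|\le C\omega$ and $a^\top\bar Ha=\E\{(a^\top\epsilon)(a^\top Zh)\}\le C\omega$.
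\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Most}]
Fix $j$ with $\beta_j^0=0$, and use the notation of the proof of Theorem~\ref{Thm:TV} with $G=\{j\}$. Both $f(x)$ and $x-f(x)$ are non-decreasing. So if $x^*\ge0$ and $\xi\ge1$, then $f(\xi)\ge\min(x^*,1)$, and symmetrically if $x^*\le0$ and $\xi\le-1$. Since $\Phi(-1)>1/7$,
\[
d_{\{j\}}^2\le\E\min\{(x^*)^2,1\}\le7\,\E\min\{f(\xi)^2,1\}.
\]
Now let $Z$, $h$ and $\ell$ be as in the proof of Lemma~\ref{Lem:Oracle}(b), but for the ordinary Lasso on all $p$ columns. If $h_j=0$, then deleting column $j$ does not change the fit, so $f(\xi)=Z_j^\top Zh$. If $h_j\ne0$, then $|Z_j^\top(\epsilon-Zh)|=\ell$, so either $|Z_j^\top\epsilon|>\ell/2$ or $|Z_j^\top Zh|\ge1$. In all cases,
\[
\min\{f(\xi)^2,1\}\le(Z_j^\top Zh)^2+\mathbf 1\{|Z_j^\top\epsilon|>\ell/2\}.
\]
The sum over $j$ of the right-hand side has expectation at most $\Lambda\E\|Zh\|_2^2+1/2\le C\Lambda k_0$.
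\end{proof}

The following lemma plays the role that the second order Stein formula of \citet{BZ2021} plays for Gaussian designs.

\begin{lem}
\label{Lem:Stein}
Let $\rho:\R^n\to\R^n$ be $1$-Lipschitz and $\epsilon\sim N_n(0,I)$. Let $(a_i,z_i)$, $1\le i\le n$, be independent and identically distributed pairs in $[-1,1]^2$, independent of $\epsilon$, with mean zero and $\E(a_iz_i)=c$. Then, for $0<t\le1$,
\[
\E\bigl|a^\top\{\rho(\epsilon+tz)-\rho(\epsilon)\}-tc\,\E\{\epsilon^\top\rho(\epsilon)\}\bigr|\le C(tn^{1/2}+t^2n).
\]
\end{lem}

\begin{proof}
Adding a constant vector to $\rho$ changes nothing, so assume that $\E\rho(\epsilon)=0$. With $y:=\epsilon+tz$, the Lipschitz property then gives $\E\|\rho(\epsilon)\|_2^2\le n$ and $\E\|\rho(y)\|_2^2\le4n$. Put $\alpha_i:=\E(a_i\mid y_i)$ and $w_i:=a_i-\alpha_i$, so that
\begin{equation}
\label{Eq:Split}
a^\top\{\rho(y)-\rho(\epsilon)\}=\alpha^\top\rho(y)+\sum_{i=1}^n\zeta_i,\qquad \zeta_i:=w_i\rho_i(y)-a_i\rho_i(\epsilon).
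\end{equation}

We begin with the first term. For a fixed value of $y_i$, let $L:=ty_iz_i-t^2z_i^2/2$, so $|L|\le t(1+|y_i|)$. Let $q(u)$ be the mean of $a_i$ when the distribution of $(a_i,z_i)$ is tilted by $e^{uL}$. Then $q(0)=0$ and $|q'(0)-tcy_i|\le t^2/2$, while $q(1)=\alpha_i$ by Bayes' formula. The derivatives $q'$ and $q''$ are the joint cumulants of $(a_i,L)$ and $(a_i,L,L)$ under the tilted distribution, so $|q'|\le t(1+|y_i|)$ and $|q''|\le2t^2(1+|y_i|)^2$. Consequently
\begin{equation}
\label{Eq:Alpha}
|\alpha_i|\le t(1+|y_i|),\qquad |\alpha_i-tcy_i|\le2t^2(1+|y_i|)^2 .
\end{equation}
By Cauchy--Schwarz, $\E|(\alpha-tcy)^\top\rho(y)|\le Ct^2n$ and $\E|y^\top\rho(y)-\epsilon^\top\rho(\epsilon)|\le3tn$. By the Poincar\'e inequality, the variance of $\epsilon^\top\rho(\epsilon)$ is at most $\E(\|\rho(\epsilon)\|_2+\|\epsilon\|_2)^2\le4n$. Hence
\[
\E\bigl|\alpha^\top\rho(y)-tc\,\E\{\epsilon^\top\rho(\epsilon)\}\bigr|\le C(tn^{1/2}+t^2n).
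\]

By \eqref{Eq:Split}, it remains to show that $\E(\sum_i\zeta_i)^2\le Ct^2n$. Setting the $i$th coordinate of $y$ to zero changes $\rho_i(y)$ by at most $|y_i|$ and makes it independent of $y_i$. It follows that $\E\{(1+|y_i|)^2\rho_i(y)^2\}\le C\{1+\E\rho_i(y)^2\}$. Since $\zeta_i=a_i\{\rho_i(y)-\rho_i(\epsilon)\}-\alpha_i\rho_i(y)$, the first bound in \eqref{Eq:Alpha} yields $\sum_i\E\zeta_i^2\le Ct^2n$.

Now let $i\ne j$. Conditioning on $y$ and on $\epsilon$ respectively shows that
\[
\E\{w_iw_j\rho_i(y)\rho_j(y)\}=\E\{a_ia_j\rho_i(\epsilon)\rho_j(\epsilon)\}=0 .
\]
For the mixed terms, let $y^{(j)}$ be $y$ with its $j$th coordinate replaced by $\epsilon_j$, and let $\epsilon^{(i)}$ be $\epsilon$ with its $i$th coordinate replaced by $y_i$. Then
\[
\E\{w_ia_j\rho_i(y)\rho_j(\epsilon)\}=\E\bigl[w_ia_j\{\rho_i(y)-\rho_i(y^{(j)})\}\{\rho_j(\epsilon)-\rho_j(\epsilon^{(i)})\}\bigr].
\]
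Indeed, in the two added terms that contain $\rho_i(y^{(j)})$, the centred variable $a_j$ is independent of the other factors. In the third, $a_j\rho_i(y)\rho_j(\epsilon^{(i)})$ depends on $(a_i,z_i,\epsilon_i)$ only through $y_i$, and $\E(w_i\mid y_i)=0$. As $|w_ia_j|\le2$, Cauchy--Schwarz over the pairs $(i,j)$ gives
\[
\Bigl|\sum_{i\ne j}\E(\zeta_i\zeta_j)\Bigr|\le4\,\E\biggl[\Bigl\{\sum_j\|\rho(y)-\rho(y^{(j)})\|_2^2\Bigr\}^{1/2}\Bigl\{\sum_i\|\rho(\epsilon)-\rho(\epsilon^{(i)})\|_2^2\Bigr\}^{1/2}\biggr]\le4t^2n. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Dense}]
Let
\[
\nu:=n-\tr\bar H=\E(\epsilon^\top r_0),\qquad R:=(\E\|r_0\|_2^2)^{1/2},\qquad \tau:=R/\nu .
\]
We have $\nu\le n^{1/2}R$, and $R^2\le\|\bar b\|_2^2+n$ because $\E r_0=-\bar b$. So (A4) gives $\nu\asymp n$, $n^{1/2}=O(R)$, $R=o(n)$ and $\tau\to0$. For $x\in\R^g$, define
\[
\Psi(x):=R^{-1}\X_G^\top r(\mu+\epsilon+\tau\X_Gx).
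\]
This map is monotone, its Lipschitz constant is at most $\tr(\X_G^\top\X_G)/\nu=O_P(1)$, and $\E\|\Psi(0)\|_2^2=\tr V$. We first show that, for every $M>0$,
\begin{equation}
\label{Eq:Linear}
\sup_{\|x\|_2\le M}\|\Psi(x)-\Psi(0)-Vx\|_2=o_P(1).
\end{equation}
By the Lipschitz bound, it is enough to fix $u,x\in\R^g$ and prove that, with $a:=\X_Gu$ and $z:=\X_Gx$,
\begin{equation}
\label{Eq:Pointwise}
R^{-1}a^\top\{r(\mu+\epsilon+\tau z)-r_0\}=\E(a_1z_1)+o_P(1).
\end{equation}
If $(a_1,z_1)$ is bounded, this follows from Lemma~\ref{Lem:Stein} after rescaling, since $\tau\nu=R$ and $(\tau n^{1/2}+\tau^2n)/R\to0$. In general, approximate $(a_i,z_i)$ to within $\varepsilon\in(0,1)$ in $L^2$ by bounded, centred, independent and identically distributed pairs $(a_i',z_i')$. The left-hand side of \eqref{Eq:Pointwise} changes by at most
\[
\nu^{-1}\bigl(\|a-a'\|_2\|z\|_2+\|a'\|_2\|z-z'\|_2\bigr),
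\]
whose expectation is $O(\varepsilon)$ uniformly in large $n$. Also $\E(a_1z_1)$ changes by $O(\varepsilon)$. Letting $\varepsilon\to0$ proves \eqref{Eq:Pointwise}, and hence \eqref{Eq:Linear}.

Let $\hat x:=(\beta_G^0-\hat\beta_G)/\tau$, so that $\hat r=r(\mu+\epsilon+\tau\X_G\hat x)$. The optimality conditions give $\|\Psi(\hat x)\|_\infty\le n\lambda_G/R=O(1)$. If $\|\hat x\|_2>M$ and $e:=\hat x/\|\hat x\|_2$, then monotonicity and \eqref{Eq:Linear} give
\[
e^\top\Psi(\hat x)\ge e^\top\Psi(Me)\ge M\lambda_{\min}(V)-\|\Psi(0)\|_2-o_P(1).
\]
Taking $M$ large shows that $\hat x=O_P(1)$, and so
\begin{equation}
\label{Eq:AtHat}
V^{-1}\Psi(\hat x)-\hat x=V^{-1}\Psi(0)+o_P(1).
\end{equation}

We turn to the estimated scale factors. We have $\hat V\to V$ in probability and $\|\hat r-r_0\|_2=O_P(\tau n^{1/2})=o_P(R)$. By the Poincar\'e inequality, $\|r_0\|_2=R+O_P(1)$. Thus $\|\hat r\|_2/R$ and $\|r_0\|_2/R$ tend to one in probability.

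Given $\X_G$, the residual $\hat r$ is the projection of $Y$ onto a convex set, so it is a $1$-Lipschitz function of $\epsilon$. Its divergence is almost surely within $g$ of $\hat\nu$. This follows from the Jacobian formula of \citet{TT2012}, applied to the design $(I-P_G)\X_{-G}$ if $\lambda_G=0$, and to $\X$ with the columns in $G$ rescaled otherwise. The second order Stein formula \citep{BZ2021} states that, for Lipschitz $\rho$,
\[
\E\{\epsilon^\top\rho(\epsilon)-\dv\rho(\epsilon)\}^2=\E\|\rho(\epsilon)\|_2^2+\E\tr\bigl[\{\nabla\rho(\epsilon)\}^2\bigr].
\]
We apply it to $\hat r$, conditionally on $\X_G$. The trace is at most $n$, and the Poincar\'e inequality gives $\{\E(\|\hat r\|_2^2\mid\X_G)\}^{1/2}=\|\hat r\|_2+O_P(1)=o_P(n)$. Hence $\hat\nu=\epsilon^\top\hat r+o_P(n)$. Further, $|\epsilon^\top(\hat r-r_0)|=O_P(\tau n)=o_P(n)$, and $\epsilon^\top r_0$ has mean $\nu$ and variance at most $2R^2+2n=o(n^2)$. Therefore $\hat\nu/\nu\to1$ in probability.

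Combining these facts with \eqref{Eq:AtHat},
\[
\frac{\hat\nu}{\|\hat r\|_2}(\hat b_G-\beta_G^0)=\frac R{\|\hat r\|_2}\Bigl\{\hat V^{-1}\Psi(\hat x)-\frac{\hat\nu}\nu\hat x\Bigr\}=V^{-1}\X_G^\top\frac{r_0}{\|r_0\|_2}+o_P(1),
\]
which gives \eqref{Eq:Expansion}. Finally, since $\|\hat r-r_0\|_2=o_P(R)$, the condition on $\hat r$ implies that $\|r_0\|_\infty/\|r_0\|_2\to0$ in probability. The Lindeberg--Feller theorem, applied conditionally on $\epsilon$, completes the proof.
\end{proof}

\end{document}
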